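# A SECOND-MOMENT PROOF OF DAVIES' STRONG CONSISTENCY THEOREMS FOR A SEQUENTIAL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X_1,X_2,\dots$ be pairwise independent random vectors in $R^m$ with a common density $f$. The sequential estimator of Wolverton and Wagner (1969) and Yamato (1971) is

$$\hat f_n(x)=n^{-1}\sum_{j=1}^n Z_j(x),\qquad Z_j(x)=h_j^{-m}K\big(h_j^{-1}(x-X_j)\big).\tag{1}$$

We assume throughout that

$$K\text{ is a bounded Borel probability density on }R^m,\tag{2}$$

$$h_n>0\quad\text{and}\quad h_n\to0.\tag{3}$$

For independent observations, and under further conditions on $K$, $h_n$ and $f$, Davies (1973) proved that $\hat f_n\to f$ with probability one, first pointwise and then uniformly. The uniform theorem is the main result. Its proof introduces a weighted $L_2$ functional, derives a recursion for its conditional expectation, and controls the errors caused by the changing bandwidth. It then applies a martingale convergence lemma of Van Ryzin (1969).

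This note replaces those steps by the observation that $n\hat f_n(x)$ is non-decreasing in $n$. Because of this, a second-moment bound at each fixed $n$ is enough. No martingale, maximal inequality, exponential bound, covering argument or law of large numbers is used.

Theorem 2 keeps Davies' principal assumptions: $f$ is uniformly continuous, the Fourier transform of $K$ is integrable with modulus non-increasing along rays, and $h_n$ is monotone with $\sum(nh_n^m)^{-2}<\infty$. His other bandwidth conditions, apart from (3), are not needed, and pairwise independence suffices. The same argument gives the pointwise theorem.

Two points in Davies' statements need care. The tail condition in the pointwise theorem must be read in Van Ryzin's form, $\|u\|^mK(u)\to0$. In the uniform theorem, $K$ must be the continuous version of the kernel, as Davies' use of Fourier inversion presupposes; otherwise the supremum must be an essential supremum. Remarks 1 and 2 show that the statements are false without these readings.

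The ingredients are classical. The bias estimates and the Fourier moment bound adapt those of Parzen (1962) for the non-sequential estimator. Interpolating sums of non-negative terms by monotonicity is the device of Etemadi (1981), which Hansmann, Kohler and Walk (2017) use for regression estimates. Summing second moments with weight $1/n$ goes back to Davenport, Erdős and LeVeque (1963); see also Lyons (1988). Walk (2005) obtains scalar strong laws by closely related Tauberian arguments. What is contributed here is the use of these ideas in the supremum norm to obtain Davies' theorem.

Later uniform results for this estimator give rates, with more machinery and for other classes of kernels. Hilgert and Portier (2009) use martingale methods for compactly supported Lipschitz kernels in an autoregressive model. Formica, Ostrovsky and Sirota (2024) use Rosenthal's inequality and metric entropy for Hölder kernels on compact sets. Further consistency results are in Deheuvels (1974) and Devroye (1979). I cite these last two papers and Walk's from memory, and have not been able to compare their proofs with the one below.

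## 2. Strong Consistency.

**Pointwise:** Both theorems rest on one deterministic lemma.

**LEMMA 1.** *Let $g,g_1,g_2,\dots$ be real functions on a set $A$, with $g$ bounded and $ng_n(x)$ non-decreasing in $n$ for each $x$. Suppose that*

$$\sup_A|g_n-g|\le a_n+b_n,\qquad\text{where}\quad \sum_{n=1}^\infty \frac{a_n^2}{n}<\infty\quad\text{and}\quad b_n\to0 .$$

*Then $\sup_A|g_n-g|\to0$.*

PROOF. Fix $\varepsilon>0$ and call $j$ *good* if $a_j\le\varepsilon$. The sum of $1/j$ over the remaining indices is finite, so there are infinitely many good indices. For large $n$, let $p\le n<q$ be consecutive good indices. As $n\to\infty$ we have $p\to\infty$ and

$$\frac{q-p}{q}\le\frac1q+\sum_{p<j<q}\frac1j\to0,$$

because no index in the last sum is good. Thus $p/n\to1$ and $q/n\to1$. Since $pg_p\le ng_n\le qg_q$,

$$\frac pn\,(g-\varepsilon-b_p)\le g_n\le\frac qn\,(g+\varepsilon+b_q)\qquad\text{on }A.$$

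As $g$ is bounded, it follows that $\limsup_n\sup_A|g_n-g|\le\varepsilon$. ∎

Since $K\ge0$, the functions $g_n=\hat f_n$ satisfy the monotonicity hypothesis for every sample sequence.

**THEOREM 1.** *Assume (2), (3) and*

$$\sum_{n=1}^\infty n^{-2}h_n^{-m}<\infty.\tag{4}$$

*Assume also that $f$ is bounded or that $\|u\|^mK(u)\to0$ as $\|u\|\to\infty$. Then, for each continuity point $x$ of $f$, $\hat f_n(x)\to f(x)$ with probability one.*

PROOF. Put $\mu_j=EZ_j(x)=\int K(u)f(x-h_ju)\,du$. If $f$ is bounded, then $\mu_j\to f(x)$ by dominated convergence. Otherwise choose $\delta>0$ such that $f$ is bounded within distance $\delta$ of $x$. The integral over $\|u\|\le\delta/h_j$ tends to $f(x)$ by dominated convergence. Since $\int f(x-h_ju)\,du=h_j^{-m}$, the rest is at most

$$\delta^{-m}\sup_{\|u\|>\delta/h_j}\|u\|^mK(u)\to0.$$

In both cases $\mu_j\to f(x)$, and averaging gives $b_n=|E\hat f_n(x)-f(x)|\to0$.

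Next, $\operatorname{Var}Z_j(x)\le(\sup K)\,h_j^{-m}\mu_j\le Ch_j^{-m}$ for a constant $C$. With $a_n=|\hat f_n(x)-E\hat f_n(x)|$, pairwise independence gives

$$E\sum_{n=1}^\infty\frac{a_n^2}{n}\le C\sum_{j=1}^\infty h_j^{-m}\sum_{n\ge j}n^{-3}\le2C\sum_{j=1}^\infty j^{-2}h_j^{-m}<\infty.$$

Hence $\sum a_n^2/n<\infty$ almost surely, and Lemma 1 applies with $A=\{x\}$. ∎

Davies' assumption that $h_n$ is monotone and his condition (8) were not used. For fully independent observations one could also finish with Kolmogorov's strong law, so the real saving is in Theorem 2.

REMARK 1. Davies' condition (4) reads $\|u\|K(u)\to0$, without Van Ryzin's exponent $m$. The two agree for $m=1$, but the exponent cannot be omitted in general. Take $m=2$ and $h_n=n^{-1/4}$, and let

$$K(u)=\tfrac12u_1^{-3/2}\ \text{ for }u\in(1,\infty)\times(0,1),\qquad f(-y)=\tfrac12y_2^{-1/2}\ \text{ for }y\in(1,2)\times(0,1),$$

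both being zero elsewhere. The hypotheses of Davies' Theorem 1, read literally, hold at $x=0$. Direct integration gives $\mu_j=1-2^{-1/2}$ for all $j$. The second half of the proof above then shows that $\hat f_n(0)\to1-2^{-1/2}$ almost surely, although $f$ vanishes near $0$.

**Uniform:** Write $k(t)=\int e^{it'u}K(u)\,du$ for the Fourier transform of the kernel, and $\phi(t)=Ee^{it'X_1}$.

**THEOREM 2.** *Assume (2) and (3), and let $f$ be uniformly continuous. Suppose that $\{h_n\}$ is non-increasing with*

$$\sum_{n=1}^\infty(nh_n^m)^{-2}<\infty,\tag{5}$$

*and that*

$$\int|k(t)|\,dt<\infty,\qquad |k(ct)|\le|k(t)|\quad\text{for all }c\ge1,\ t\in R^m.\tag{6}$$

*If $K$ is continuous, then $\sup_x|\hat f_n(x)-f(x)|\to0$ with probability one. Without continuity of $K$, the same holds for the essential supremum.*

The second part of (6) is Davies' monotonicity assumption on $|k|$, in the form in which he uses it in $R^m$ (his inequality (14)).

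PROOF. Since $k$ is integrable, $K$ agrees almost everywhere with the bounded continuous density $(2\pi)^{-m}\int e^{-it'u}k(t)\,dt$. Passing to this version changes each $\hat f_n$ only on a null set of $x$, so we may assume that $K$ is continuous. Put

$$T_n(t)=n^{-1}\sum_{j=1}^n\big(e^{it'X_j}-\phi(t)\big)k(h_jt),\qquad a_n=\int|T_n(t)|\,dt.$$

By Fourier inversion, for every $x$,

$$|\hat f_n(x)-E\hat f_n(x)|=(2\pi)^{-m}\Big|\int e^{-it'x}T_n(t)\,dt\Big|\le a_n.\tag{7}$$

The terms of $T_n(t)$ are centred and pairwise independent, hence orthogonal. As $h_j\ge h_n$ for $j\le n$, (6) gives

$$E|T_n(t)|^2=n^{-2}\big(1-|\phi(t)|^2\big)\sum_{j=1}^n|k(h_jt)|^2\le n^{-1}|k(h_nt)|^2.$$

By the Cauchy–Schwarz inequality,

$$Ea_n^2=\iint E|T_n(s)T_n(t)|\,ds\,dt\le\frac1n\Big(\int|k(h_nt)|\,dt\Big)^2=\frac{1}{nh_n^{2m}}\Big(\int|k(t)|\,dt\Big)^2.$$

So by (5) the series $\sum a_n^2/n$ has finite expectation, and it converges almost surely.

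For the bias, let $\omega(r)=\sup_{\|x-y\|\le r}|f(x)-f(y)|$. A uniformly continuous density is bounded, so $\omega$ is bounded, and $\omega(r)\to0$ as $r\to0$. Since $EZ_j(x)=\int K(u)f(x-h_ju)\,du$,

$$\sup_x|E\hat f_n(x)-f(x)|\le b_n:=n^{-1}\sum_{j=1}^n\int K(u)\,\omega(h_j\|u\|)\,du.\tag{8}$$

The integrals in (8) tend to zero by dominated convergence, and so do their averages $b_n$. By (7) and (8), Lemma 1 applies almost surely with $A=R^m$, $g_n=\hat f_n$ and $g=f$. ∎

REMARK 2. The ordinary supremum cannot be used for an arbitrary Borel version of $K$. Take $m=1$ and $h_n=n^{-1/4}$, and let $K$ be the standard normal density redefined as $0$ on a dense $G_\delta$ set $G$ of measure zero. This leaves $k$ unchanged, and all of Davies' conditions on $K$ and $h_n$ hold. By Baire's theorem, $\bigcap_j(X_j+h_jG)$ is dense for every sample sequence, and every $\hat f_n$ vanishes on it. Hence, for any continuous density $f$, we have $\sup_x|\hat f_n(x)-f(x)|\ge\sup_xf(x)>0$ for all $n$.

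## References

[1] DAVENPORT, H., ERDŐS, P. and LEVEQUE, W. J. (1963), "On Weyl's criterion for uniform distribution", *Michigan Math. J.*, 10, 311–314.

[2] DAVIES, H. I. (1973), "Strong consistency of a sequential estimator of a probability density function", *Bull. Math. Statist.*, 15, No. 3–4, 49–54.

[3] DEHEUVELS, P. (1974), "Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité", *C. R. Acad. Sci. Paris Sér. A*, 278, 1217–1220.

[4] DEVROYE, L. (1979), "On the pointwise and the integral convergence of recursive kernel estimates of probability densities", *Utilitas Math.*, 15, 113–128.

[5] ETEMADI, N. (1981), "An elementary proof of the strong law of large numbers", *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 55, 119–122.

[6] FORMICA, M. R., OSTROVSKY, E. and SIROTA, L. (2024), "Confidence regions for the multidimensional density in the uniform norm based on the recursive Wolverton-Wagner estimation", arXiv:2409.01451.

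[7] HANSMANN, M., KOHLER, M. and WALK, H. (2017), "On the strong universal consistency of local averaging regression estimates", preprint, Technische Universität Darmstadt.

[8] HILGERT, N. and PORTIER, B. (2009), "Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models", arXiv:0905.2327.

[9] LYONS, R. (1988), "Strong laws of large numbers for weakly correlated random variables", *Michigan Math. J.*, 35, 353–359.

[10] PARZEN, E. (1962), "On estimation of a probability density function and mode", *Ann. Math. Statist.*, 33, 1065–1076.

[11] VAN RYZIN, J. (1969), "On strong consistency of density estimates", *Ann. Math. Statist.*, 40, 1765–1772.

[12] WALK, H. (2005), "Strong laws of large numbers by elementary Tauberian arguments", *Monatsh. Math.*, 144, 329–346.

[13] WOLVERTON, C. T. and WAGNER, T. J. (1969), "Asymptotically optimal discriminant functions for pattern classification", *IEEE Trans. Inform. Theory*, 15, 258–265.

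[14] YAMATO, H. (1971), "Sequential estimation of a continuous probability density function and mode", *Bull. Math. Statist.*, 14, No. 3–4, 1–12.
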